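# The value of depth in feudal hierarchies with state-independent stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feudal hierarchies are believed to ease exploration, and they can be stacked to any depth. We determine what an additional level is worth in the worst case, for finite Markov decision processes and hierarchies of stationary policies. With geometric stopping times, $n$ levels can simulate any stationary ergodic controller, however much memory it uses. The simulation preserves state-action frequencies exactly. Every round trip between two sets of states that the controller makes in mean time at most $\Lambda$ is slowed by a factor $O(n^2\Lambda^{1/(2n-1)})$. Polylogarithmically many goals suffice, at a further polylogarithmic cost. Neither more goals nor episodes of fixed length can improve the exponent. In particular, when the optimal cover time is $C$, the best $n$-level hierarchy has worst-case cover time $C^{2n/(2n-1)}$, up to factors polynomial in $n$ and $\log C$. The results concern which policies exist, and we do not show how to learn them.

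## 1 Introduction

In a feudal hierarchy, each level sets goals for the level below, and the lowest level acts on the environment [7]. The design underlies several successful agents [19, 22]. Experiments attribute much of its benefit to exploration [20] and indicate that three levels can outperform two [17].

Carvalho, Melo and Santos [3] formalized such hierarchies as coupled Markov decision processes whose episodes end at geometric times. They proved that high-level learning converges when the low-level policy does, and observed that the argument extends to $n$ levels. Their result assumes infinitely many visits to every state-action pair and reads the same for every $n$. It leaves open whether more levels explore faster, whether more goals can replace a level, and how long a goal should last.

We answer these questions in the worst case over finite environments. We do so by (i) proving that a hierarchy with geometric stopping times can simulate any stationary ergodic controller, with a slowdown given by the gaps between the durations of its levels; (ii) showing that polylogarithmically many goals achieve this up to polylogarithmic factors; and (iii) proving a converse for any number of goals and a class of stopping times that includes fixed lengths.

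The worst-case cover time with one, two, three and four levels is therefore $C^2$, $C^{4/3}$, $C^{6/5}$ and $C^{8/7}$, up to a logarithmic factor. Each level brings a polynomial improvement that no number of goals can replace.

## 2 Background

We consider a Markov decision process (MDP) with finite state space $\mathcal X$, finite action space $\mathcal A$ and transition probabilities $P$. We write $S=|\mathcal X|\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *controller* is a stationary ergodic process $(X_t,A_t)_{t\in\mathbb Z}$ in which $X_{t+1}$ has law $P(\cdot\mid X_t,A_t)$ given the past. Any finite-memory policy, run in one of its recurrent classes, is an example. The *frequencies* of a controller are $d(x,a)=\Pr(X_0=x,A_0=a)$, with state marginal $\mu$. They determine its average reward for every reward function.

A *task* is a pair $(U,V)$ of disjoint sets of states. A *trip* occurs at time $t$ if $X_t\in U$ and the latest earlier visit to $U\cup V$ was to $V$. The *trip time* $T(U,V)$ of a process is defined by

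$$\frac1{T(U,V)}=\liminf_{t\to\infty}\frac{\mathbb E[\text{number of trips in the first }t\text{ steps}]}{t}.$$

For a controller, it is the mean duration of a round trip between the two sets.

The *cover time* of a policy is the expected time to execute every state-action pair, from the worst initial state. It is the quantitative form of the visitation assumption, and enters the convergence rate of Q-learning [9]. In a communicating MDP, we denote by $C$ the least cover time over all history-dependent policies. Note that $C\ge S|\mathcal A|$.

## 3 Feudal hierarchies

An $n$-level hierarchy has finite goal spaces $\Omega_1,\dots,\Omega_{n-1}$, and we set $\Omega_0=\mathcal A$. When level $k$ decides, it draws $\omega_k\in\Omega_k$ from a stationary policy that sees the state and the current goal $\omega_{k+1}$. The top level sees only the state.

Level 0 decides at every step, and $\omega_0$ is the action. All levels decide at time 0, and simultaneous decisions are taken from the top down. Level $k\ge1$ holds each goal for a random number $N_k\ge1$ of decisions of level $k-1$. This number is drawn from a fixed law with finite mean, independently of everything else. The *durations* of the hierarchy are

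$$H_0=1,\qquad H_k=H_{k-1}\,\mathbb E[N_k].$$

**Assumption 1.** Each $N_k$ is geometric on $\{1,2,\dots\}$.

This is the assumption of [3], shifted so that every episode contains a decision. Under it, the highest deciding levels $L_t$ at times $t\ge1$ are independent, with $\Pr(L_t\ge k)=1/H_k$. Our lower bounds need less.

**Assumption 2.** $\mathbb E[N_k-j\mid N_k>j]\le\mathbb E[N_k]$ whenever $j\ge0$ and $\Pr(N_k>j)>0$.

Geometric, constant and shifted geometric laws all satisfy Assumption 2.

Our bounds depend on the durations through

$$\rho(T)=\max_{1\le\ell\le T}\ \min_{0\le k<n}\ \max\Big\{\frac{\ell}{H_k},\frac{H_k}{\ell}\Big\}.$$

This is the largest factor by which a time scale below $T$ misses every duration. The function $\rho$ is nondecreasing, and $\rho(cT)\le c\rho(T)$ for $c\ge1$. Moreover,

$$H_k=\Lambda^{2k/(2n-1)}\quad\text{gives}\quad\rho(\Lambda)=\Lambda^{1/(2n-1)}.\tag{1}$$

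### 3.1 Example: a comb

A *tooth of type* $(q,h)$ is a path of states $0,1,\dots,q$, from its base $0$ to its tip $q$. A *comb* is a collection of teeth whose bases lie on a directed cycle.

There are two actions. *Out* moves one state towards the tip, and stays put at the tip. *Back* moves one state towards the base, and from a base it moves to the next base. In a tooth of type $(q,h)$, each action is *effective* with probability $1/h$, and otherwise nothing happens.

The *touring controller* walks each tooth out and back, playing *out* once at the tip. One lap executes every state-action pair and takes expected time at most $2(q+1)h$ per tooth.

For intuition, let $\ell=qh$, and suppose a level picks a random direction and holds it for about $H\ge h$ steps. If $H\ll\ell$, the motion is diffusive and a tooth takes about $\ell^2/H$ steps. If $H\gg\ell$, the agent waits at the tip for about $H$ steps. A level thus serves only time scales near its own.

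## 4 Simulation by feudal hierarchies

In this section we fix a controller and discard the states with $\mu(x)=0$. Hierarchies may start at any remaining state. We write $T$ for trip times of the controller and $T^h$ for those of the hierarchy.

**Theorem 1 (Simulation).** *For any controller and any durations $1=H_0\le\dots\le H_{n-1}$, there is a hierarchy with these durations, satisfying Assumption 1 and with at most $nS$ goals per level, such that:*

1. *its long-run state-action frequencies are $d$;*
2. *for every task with $T=T(U,V)<\infty$,*
$$T^h(U,V)\le650\,n^2\rho(T)\,T.$$

*Proof.* The first three steps are stated in enough generality to be reused. Let $\tau_k$ be geometric on $\{1,2,\dots\}$ with mean $H_k$, independent of everything else.

**1. From labels to goals.** A *label* is a finite-valued function of $(X_t)_{t\le0}$ and of randomness independent of the controller. Suppose a label $\Gamma_k$ is given for each $0\le k<n$. For a value $\omega$ of $\Gamma_k$, and with $\beta=1-1/H_k$, define

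$$\nu_\omega(x)=\Pr(\Gamma_k=\omega,X_0=x),\qquad o_\omega(x,a)=\sum_{t\ge0}\beta^t\Pr(\Gamma_k=\omega,X_t=x,A_t=a).$$

Let $\pi_\omega(a\mid x)$ be proportional to $o_\omega(x,a)$, and arbitrary where $o_\omega(x,\cdot)=0$. Let $P_\omega$ be its transition matrix. The state marginal of $o_\omega$ satisfies $o_\omega=\nu_\omega+\beta o_\omega P_\omega$, so $o_\omega=\nu_\omega(I-\beta P_\omega)^{-1}$.

Hence $o_\omega$ also gives the expected visit counts when $\pi_\omega$ runs from $\nu_\omega$ for $\tau_k$ steps. For both processes, the state after $\tau_k$ steps has measure $(1-\beta)o_\omega P_\omega$.

Let $Y_k$ be the state reached by running $\pi_{\Gamma_k}$ from $X_0$ for $\tau_k$ steps, with fresh randomness. We have shown that

$$(\Gamma_k,Y_k)\ \text{ has the same law as }\ (\Gamma_k,X_{\tau_k}).\tag{2}$$

Let $M_k$ be the conditional law of $Y_k$ given $X_0$. Summing over $\omega$ shows that $\mu M_k=\mu$ and that the run has expected visit counts $H_kd$. Also, $M_0$ is the transition matrix of the policy $\bar\pi(a\mid x)=d(x,a)/\mu(x)$. It is irreducible by ergodicity.

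For $g:\mathcal X\to\mathbb R$, define

$$\mathcal D(M,g)=\sum_{x,y}\mu(x)M(x,y)(g(x)-g(y))^2,\qquad \mathcal E(g)=\sum_{k=0}^{n-1}\frac{\mathcal D(M_k,g)}{H_k}.$$

**2. Assembling the levels.** The goals are a symbol $\star$ and the values of $\Gamma_1,\dots,\Gamma_{n-1}$, regarded as distinct for distinct levels. The top level behaves as if it received $\star$. At each decision, level $k\ge1$ tosses a coin with success probability $1/n$ and proceeds as follows.

- If its current goal from above is not $\star$, it passes that goal down.
- If that goal is $\star$ and the coin succeeds, it *commits*: at state $x$, it draws $\omega$ from the law of $\Gamma_k$ given $X_0=x$.
- Otherwise it passes $\star$ down.

Level 0 plays $\pi_\omega$ under goal $\omega$ and $\bar\pi$ under $\star$. In the latter case we call the step *free*.

A step is free exactly when the latest coins of all $n-1$ upper levels failed. This has probability $(1-1/n)^{n-1}\ge1/e$. The gaps between free steps are therefore independent and identically distributed, with mean at most $e$.

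A free step is followed by a possibly empty sequence of commitments, at levels $k_1,\dots,k_j$, and then by another free step. A commitment at level $k$ lasts until the next time with $L_t\ge k$. Its length has the law of $\tau_k$ and is independent of the value of $L_t$ at that time. The lengths are thus independent geometric variables given the sequence of levels.

It follows that the states at free steps form a Markov chain with kernel

$$F=\mathbb E[M_0M_{k_1}\cdots M_{k_j}],\qquad \mu F=\mu.$$

Starting from $\mu$, and given the sequence of levels, a gap has expected visit counts $(1+\sum_iH_{k_i})\,d$.

The sequence is empty with probability at least $1/e$. In particular $F$ is irreducible, and the renewal-reward theorem gives assertion 1.

The sequence equals $(k)$ if $L_t\ge k$, level $k$ is the first to commit, and no level commits when that episode ends. This has probability at least $1/(e^2nH_k)$. Consequently

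$$\mathcal D(F,g)\ge\frac{\mathcal D(M_0,g)}e+\sum_{k\ge1}\frac{\mathcal D(M_0M_k,g)}{e^2nH_k}.$$

The triangle inequality and $\mu M_0=\mu$ give $\mathcal D(M_k,g)\le2\mathcal D(M_0M_k,g)+2\mathcal D(M_0,g)$. Hence $\mathcal E(g)\le2e^2n\,\mathcal D(F,g)$.

Let $g(x)$ be the probability that $F$, started at $x$, reaches $U$ before $V$. Then

$$\mathcal D(F,g)=2\sum_x\mu(x)g(x)(g-Fg)(x)=2\sum_{x\in U}\mu(x)(1-Fg(x)).$$

The last sum is the rate of passages from $U$ to $V$ under $F$, which equals its rate of trips. Therefore

$$\text{trip rate of }F\ \ge\ \frac{\min\{\mathcal E(g):g|_U=1,\ g|_V=0\}}{4e^2n}.\tag{3}$$

A trajectory has at least as many trips as any subsequence. So $1/T^h(U,V)$ is at least $1/e$ times the right side of (3).

**3. Splitting a switch across time scales.** Call a process *adapted* if its value at $t$ is a fixed function of $(X_s,\xi_s)_{s\le t}$, where the $\xi_s$ are independent uniform variables, independent of the controller. Let $I_t\in\{0,1\}$ be adapted, with $\Pr(I_{-1}=0,I_0=1)=1/T$.

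We claim that there are random variables $w_k$, each a function of a label with at most eight values, such that for all $g$

$$\mathbb E[(I_0-I_{-1})g(X_0)]=\sum_k\mathbb E\big[w_k\,(g(X_0)-g(X_{\tau_k}))\big],\qquad H_k\,\mathbb E[w_k^2]\le\frac{8\rho(T)}T.\tag{4}$$

For $s\ge1$, let $\sigma_s$ be an independent geometric variable with mean $s$, and set

$$\Psi(s)=\frac1s\,\mathbb E\big[I_0\,(g(X_0)-g(X_{\sigma_s}))\big].$$

By stationarity, the left side of the identity in (4) is $\Psi(1)$. The generating function $G_s(z)=z/(s-(s-1)z)$ of $\sigma_s$ satisfies

$$\frac{1-G_s}s-\frac{1-G_H}H=\Big(\frac1s-\frac1H\Big)(1-G_s)(1-G_H).$$

Replace each power $z^t$ by the bounded quantity $\mathbb E[I_0g(X_t)]$, and use stationarity. This gives

$$\Psi(s)-\Psi(H_k)=\mathbb E\big[w\,(g(X_0)-g(X_{\tau_k}))\big],\qquad w=\Big(\frac1s-\frac1{H_k}\Big)(I_0-I_{-\sigma_s}).$$

Since $I$ changes value at rate $2/T$, we have $\Pr(I_0\ne I_{-\sigma_s})\le2s/T$. Therefore

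$$H_k\,\mathbb E[w^2]\le\frac2T\max\Big\{\frac s{H_k},\frac{H_k}s\Big\}.\tag{5}$$

Let $s_k=\sqrt{H_kH_{k+1}}$, with $s_{n-1}=\infty$, and let $k^*$ be the least index with $s_{k^*}\ge T$. Then

$$\Psi(1)=\sum_{k<k^*}\Big[\big(\Psi(H_k)-\Psi(s_k)\big)+\big(\Psi(s_k)-\Psi(H_{k+1})\big)\Big]+\Psi(H_{k^*}).$$

For $k<k^*$, the choice $\ell=s_k$ shows that $\sqrt{H_{k+1}/H_k}\le\rho(T)$. So (5) is at most $2\rho(T)/T$ for each difference.

The last term has weight $w=I_0/H_{k^*}$, with $H_{k^*}\mathbb E[w^2]\le1/H_{k^*}\le\rho(T)/T$. The final inequality is trivial if $T\le H_{k^*}$, and otherwise follows from the choice $\ell=T$.

Each level receives at most two weights. Their sum $w_k$ depends only on $I_0$ and two delayed values of $I$. This proves (4).

**4. Conclusion.** Build the hierarchy with $\Gamma_k=X_0$ for all $k$. By (2), $(X_0,Y_k)$ then has the law of $(X_0,X_{\tau_k})$.

Given a task, let $I_t=1$ if the latest visit to $U\cup V$ up to time $t$ was to $U$. If $g|_U=1$ and $g|_V=0$, then $\mathbb E[(I_0-I_{-1})g(X_0)]=1/T$. Cauchy–Schwarz applied to (4) gives

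$$\frac1{T^2}\le\frac{8n\rho(T)}T\,\mathcal E(g).$$

Step 2 now yields $T^h\le32e^3n^2\rho(T)T$, and $32e^3<650$. ∎

A single hierarchy serves all tasks at once, and its size does not depend on the memory of the controller. There are exponentially many tasks, yet far fewer than $S$ goals are enough.

**Theorem 2 (Simulation with few goals).** *For any controller, any durations and any $\Lambda\ge2$, there is a hierarchy with these durations that satisfies Assumption 1, has frequencies $d$ and uses $O(n\log^2S\,\log\Lambda)$ goals per level, such that*

$$T^h(U,V)=O(n^2\log^4S\,\log^2\Lambda)\,\rho(T)\,T$$

*for every task with $T=T(U,V)\le\Lambda$.*

*Proof.* A *marking* is a set of times $\Pi$ with an adapted indicator and positive rate $N=\Pr(0\in\Pi)$. Let $\nu(x)=\Pr(0\in\Pi,X_0=x)$. Let $K(x,y)$ be the probability that time 0 is a mark at state $y$ and the previous mark was at state $x$. By stationarity, both marginals of $K$ equal $\nu$.

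Steps 1 and 2 use few labels to connect most consecutive marks. Step 3 thins the marking and repeats.

**1. Probes.** Let $R,B$ be disjoint sets of states with $K(B,R)>0$. Let $I_t=1$ if the latest mark in $R\cup B$ up to time $t$ lies in $R$. Let $b_+(x)$ and $b_-(x)$ be the rates at which $I$ switches on and off at state $x$. These measures are bounded by $\nu$, are supported on $R$ and $B$ respectively, and have a common mass $b\ge K(B,R)$.

We call the labels supplied by (4) a *probe*, and write $\mathcal E'$ for their form. Each $w_k$ is a function of its label, so (2) lets us replace $X_{\tau_k}$ by $Y_k$ in (4). Cauchy–Schwarz gives

$$\langle b_+-b_-,g\rangle^2\le p\,b\,\mathcal E'(g),\qquad p=8n\rho(1/b).\tag{6}$$

We deduce that there is a measure $\Theta$ on $R\times B$, with marginals at most $\nu$ and mass at least $b/2$, such that

$$\sum_{x,y}\Theta(x,y)(g(x)-g(y))^2\le2p\,\mathcal E'(g)\quad\text{for all }g.\tag{7}$$

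Write $\mathcal E'(g)=\sum_ec_e(\nabla_eg)^2$, summing over pairs $e$ of states. By (6), there is a potential $u$ with $\sum_ec_e\nabla_eu\,\nabla_eg=\langle b_+-b_-,g\rangle$ for all $g$, and $\mathcal E'(u)\le pb$.

The currents $c_e|\nabla_eu|$, directed downhill, form an acyclic flow from $b_+$ to $b_-$. Decompose it into paths of total weight $b$. The mean drop of $u$ along a path is $\mathcal E'(u)/b\le p$. So paths with drop at most $2p$ carry weight at least $b/2$. Let $\Theta$ record their endpoints.

For such a path from $x$ to $y$, Cauchy–Schwarz gives

$$(g(x)-g(y))^2\le2p\sum_{e\text{ on the path}}\frac{(\nabla_eg)^2}{|\nabla_eu|}.$$

The paths through $e$ have weight at most $c_e|\nabla_eu|$. Summing proves (7).

**2. Connecting most consecutive marks.** We maintain a probability vector $v_x$ for each $x$ in the support of $\nu$, initially the point mass at $x$. Call $(x,y)$ *close* if $\langle\sqrt{v_x},\sqrt{v_y}\rangle\ge1/2$. While the pairs that are not close have $K$-mass above $N/8$, we perform the following round.

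Project each unit vector $\sqrt{v_x}$ on a common standard Gaussian vector, obtaining $\eta_x$. Let $R=\{x:\eta_x\ge1\}$ and $B=\{x:\eta_x\le-1\}$. A pair that is not close has correlation in $[0,1/2]$. It therefore lies in $B\times R$ with probability at least an absolute constant $c_0>0$.

By a union bound, there is $\lambda=O(\sqrt{\log S})$ such that, with probability at least $1-c_0/16$, all pairs satisfy $|\eta_x-\eta_y|\le\lambda\|\sqrt{v_x}-\sqrt{v_y}\|$. Some outcome therefore has

$$K(B,R)\ge\frac{c_0N}{16},\qquad\|\sqrt{v_x}-\sqrt{v_y}\|\ge\frac2\lambda\quad\text{on }R\times B.$$

Apply step 1 to these sets. Define a stochastic matrix by

$$W(x,y)=\frac{\Theta(x,y)+\Theta(y,x)}{2\nu(x)}\quad(y\ne x),$$

with the remaining mass on the diagonal. It preserves $\nu$. Replace every $v_x$ by $\sum_yW(x,y)v_y$.

The potential $\sum_x\nu(x)\operatorname{Ent}(v_x)$, where $\operatorname{Ent}$ is Shannon entropy, lies in $[0,N\log S]$. By concavity, the round increases it by at least

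$$\sum_{x,y}\Theta(x,y)\Big[2\operatorname{Ent}\Big(\frac{v_x+v_y}2\Big)-\operatorname{Ent}(v_x)-\operatorname{Ent}(v_y)\Big].$$

The bracket is the sum of the Kullback–Leibler divergences of $v_x$ and $v_y$ from their midpoint. Since $\mathrm{KL}(v\|v')\ge\|\sqrt v-\sqrt{v'}\|^2$, it is at least $\frac12\|\sqrt{v_x}-\sqrt{v_y}\|^2$. The increase is thus $\Omega(N/\log S)$, and the procedure stops within $r=O(\log^2S)$ rounds.

At that point, put $f(x)=\sum_zv_x(z)(g(x)-g(z))^2$. For a close pair, Cauchy–Schwarz gives $\sum_z\min\{v_x(z),v_y(z)\}\ge1/8$. Hence $(g(x)-g(y))^2\le16(f(x)+f(y))$.

The $v_x$ are the rows of a product of at most $r$ matrices $W$, each preserving $\nu$. By Cauchy–Schwarz along the corresponding walk, $\sum_x\nu(x)f(x)$ is at most $r$ times the sum, over the rounds, of the left side of (7). Every round has $p=O(n\rho(1/N))$. We obtain

$$\sum_{(x,y)\text{ close}}K(x,y)(g(x)-g(y))^2\le O\big(rn\rho(1/N)\big)\sum_{\text{probes}}\mathcal E'(g).\tag{8}$$

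**3. Thinning.** Start with $\Pi_0=\mathbb Z$. Given $\Pi_j$, run step 2 and give every mark a fresh fair coin. Delete a mark if it forms a close pair with its predecessor, its coin shows heads, and the predecessor's coin shows tails. The remaining marks form $\Pi_{j+1}$.

The predecessor of a deleted mark is retained. The rate is multiplied by a factor in $[3/4,25/32]$. We stop when it is at most $1/(2\Lambda)$, having used $m=O(r\log\Lambda)$ probes in total.

For the final labels, draw one of the $m$ probes uniformly, and record its index together with its label. If $m=0$, use constant labels. Each label has $O(r\log\Lambda)$ values, and their form satisfies $m\mathcal E=\sum\mathcal E'$. Step 2 of the previous proof turns them into a hierarchy with frequencies $d$.

**4. Chaining.** Fix a task with $T\le\Lambda$, and a function with $g|_U=1$ and $g|_V=0$. Let $J=O(\log\Lambda)$ be the first index at which $\Pi_J$ has rate at most $1/(2T)$.

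Let $g_j(t)$ be the value of $g$ at the latest mark of $\Pi_j$ up to time $t$, and let $D_j=g_j-g_{j+1}$. This difference is constant on each block $[u,u')$ between consecutive marks of $\Pi_j$. It vanishes unless $u$ was deleted, in which case it is the increment of $g$ over a close pair.

To a trip at time $t$ associate the interval $(s,t]$, where $s$ is the preceding visit to $V$. These intervals are disjoint, so those containing no mark of $\Pi_J$ occur at rate at least $1/(2T)$. For each of them,

$$1=\Big(\sum_{j<J}\big(D_j(t)-D_j(s)\big)\Big)^2\le J\sum_{j<J}\big(D_j(t)-D_j(s)\big)^2.$$

A term vanishes when $s$ and $t$ lie in the same block. Otherwise it is at most $2D_j(t)^2+2D_j(s)^2$. In that case a block $[u,u')$ can contain $t$ only if $u\in(s,t]$, and can contain $s$ only if $u'\in(s,t]$. So each block is charged at most twice.

Take long-run averages and apply (8) to each $\Pi_j$ with $j<J$, whose rate exceeds $1/(2T)$. This gives

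$$\frac1{2T}\le O\big(Jrn\rho(T)\big)\,m\,\mathcal E(g).$$

The theorem follows from (3), since $Jrm=O(\log^4S\,\log^2\Lambda)$. ∎

## 5 Depth of feudal hierarchies

We now show that the factor $\rho$ is unavoidable. The hierarchies below may have any number of goals and need not preserve frequencies.

**Theorem 3 (Necessity of depth).** *The following hold for hierarchies satisfying Assumption 2.*

1. *For any durations and any $T\ge1$, there is a comb with a family of tasks on which a controller has trip times $O(T)$, while every hierarchy with these durations has trip time $\Omega(\rho(T)T)$ on one of the tasks.*
2. *For all integers $n\ge1$ and $q\ge2$, there is a comb with $C=O(nq^{2n-1})$ and a family of tasks on which a controller has trip times $O(nq^{2n-1})$. Every $n$-level hierarchy, whatever its durations, has trip time at least $2q^{2n}$ on one of the tasks and cover time at least $q^{2n}/4$.*

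*Proof.* In a comb, select the teeth of one type $(q,h)$. The *height* of a state is its position in a selected tooth, and is 0 in all other teeth. An *ascent* is a passage from height 0 to height $q$.

Set $H_n=\infty$. We claim that, if $H_k\le h/2$, then for an absolute constant $c_1\ge1$,

$$\mathbb E[\text{ascents in the first }t\text{ steps}]\le c_1\Big(1+\frac t{H_{k+1}}+\frac t{hq^2}\Big).\tag{9}$$

**1. Freezing the slow levels.** Given the past, the expected time to the next decision of level $i$ is at most $H_i$. This follows by induction. The current episode of level $i-1$ has at most $H_{i-1}$ expected steps left, and by Assumption 2 at most $\mathbb E[N_i]-1$ further such episodes follow on average.

Cut time into *segments* at the decisions of level $k+1$, with a single segment if $k=n-1$. By Wald's identity and the preceding bound, the first $t$ steps meet at most $1+t/H_{k+1}$ segments on average.

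Condition on the start of a segment, and let levels $0,\dots,k$ continue forever under its goal. Record the state, the outputs of these levels and the ages of their episodes, at the start and after each effective action. The records form a time-homogeneous Markov chain $Z_0,Z_1,\dots$ on a countable space.

Let $\zeta$ count its transitions that begin within the segment and before time $t$. This is a bounded stopping time for the filtration containing the full history and the segment's independent draw of $N_{k+1}$.

Suppose $Z_j$ is at a state $x$ of positive height. With probability at least $1-H_k/h\ge1/2$, level $k$ decides before any further action is effective. All levels up to $k$ then start afresh at $x$. Hence there is a law $\kappa_x$, depending only on $x$ and the frozen goal, such that

$$\Pr(Z_{j+1}\in\cdot\mid Z_j)\ge\tfrac12\kappa_x.\tag{10}$$

**2. Motion within a segment is diffusive.** Let $\varphi(z)$ be the probability that the chain started at $z$ reaches height $q$ before height 0. Let $y_j$ be the height of $Z_j$, and let $\Delta_j=\varphi(Z_{j+1})-\varphi(Z_j)$. This increment has conditional mean zero when $0<y_j<q$. With all sums over $j<\zeta$, define

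$$\alpha=-\mathbb E\sum\Delta_j\mathbf 1_{y_j=q},\qquad\alpha'=\mathbb E\sum\Delta_j\mathbf 1_{y_j=0},\qquad\theta=\mathbb E\sum\mathbf 1_{y_j>0}.$$

The expected number of ascents contained in the segment, up to time $t$, is at most $\alpha'$. Telescoping $\varphi$ gives $|\alpha-\alpha'|\le1$. The increment of $\varphi(1-\varphi)$ is $(1-2\varphi(Z_j))\Delta_j-\Delta_j^2$, and telescoping it gives

$$\mathbb E\sum\Delta_j^2\le\alpha+\alpha'+\tfrac14\le2\alpha+2.$$

For $z$ at a state $x$ of positive height, let $D(z)=\varphi(z)-\kappa_x(\varphi)$, and let $D=0$ elsewhere. By (10) and Jensen's inequality, $D(Z_j)^2\le2\,\mathbb E[\Delta_j^2\mid Z_j]$.

For $1\le i\le q$, let $f_i(z)=\varphi(z)-\kappa_{x_i}(\varphi)$ if $z$ has height at least $i$, where $x_i$ is the state of height $i$ in the same tooth. Otherwise let $f_i(z)=0$. The increment of $f_i$ equals $\Delta_j\mathbf 1_{y_j\ge i}$, except on moves between heights $i-1$ and $i$. The discrepancy is at most

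$$\mathbf 1_{y_{j+1}=i}\,|D(Z_{j+1})|+\mathbf 1_{y_j=i}\,\big(|D(Z_j)|+|\Delta_j|\big).$$

We have $|f_i|\le1$ and $\mathbb E\sum\Delta_j\mathbf 1_{y_j\ge i}=-\alpha$. Telescope each $f_i$, add over $i$ and apply Cauchy–Schwarz:

$$q(\alpha-2)\le1+\mathbb E\sum\mathbf 1_{y_j>0}\big(2|D(Z_j)|+|\Delta_j|\big)\le1+4\sqrt{\theta(2\alpha+2)}.$$

Hence $\alpha\le\max\{6,192\,\theta/q^2\}$.

We now add over segments. At most one ascent and one transition of the chain are unfinished at the end of each. The expected number of effective actions at positive height in $t$ steps is at most $t/h$. This proves (9).

**3. Assertion 1.** Let $\ell$ attain the maximum defining $\rho=\rho(T)$. Take $\lceil T/\ell\rceil+1$ teeth with $q=\lceil\rho\rceil$ and $h=2\ell/\rho$. Each task has one tip as $U$ and a fixed base as $V$. The touring controller has trip times $O(T)$.

Let $k$ be the largest index with $H_k\le\ell$. Then $H_k\le h/2$ and $H_{k+1}\ge\rho\ell$. By (9), ascents occur at total rate at most $2c_1/(\rho\ell)$. Every trip requires an ascent of its own tooth, so some task has trip rate at most $2c_1/(\rho T)$.

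**4. Assertion 2.** For $i=1,\dots,n$, take $m_i=\lceil4c_1\rceil q^{2n-2i}$ teeth of type $(q,2q^{2i-2})$, with tasks as before. A lap of the touring controller takes expected time $O(nq^{2n-1})$.

The $n$ open intervals $(q^{2i-2},q^{2i})$ are disjoint, and none contains $H_0$. One of them therefore contains none of the durations. Select the corresponding teeth, and let $k$ be the largest index with $H_k\le q^{2i-2}$. The bound (9) becomes at most $c_1(1+2t/q^{2i})$.

Dividing the resulting rate by $m_i$ shows that some task has trip rate at most $1/(2q^{2n})$. For $t=\lfloor q^{2n}/2\rfloor$, the bound is at most $m_i/2$. Starting at a base, all selected tips are thus visited by time $t$ with probability at most $1/2$. The cover time is at least $q^{2n}/4$. ∎

**Theorem 4 (Depth and exploration).** *Let $n\ge1$.*

1. *Every finite communicating MDP has an $n$-level hierarchy satisfying Assumption 1, with at most $nS$ goals per level, whose cover time is*
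$$O\big(n^2C^{2n/(2n-1)}\log C\big).$$
*With a further factor $O(\log^6C)$ in the cover time, $O(n\log^3C)$ goals per level suffice.*
2. *There are communicating MDPs with arbitrarily large $C$ on which every $n$-level hierarchy satisfying Assumption 2 has cover time $\Omega(C^{2n/(2n-1)}/n)$.*

*Proof.*

1. Optimal covering is a finite stochastic shortest path problem whose state records the pairs already executed. Restart an optimal policy whenever it finishes, and take a recurrent class of the resulting chain. This gives a controller whose tours have mean length at most $C$. Thus $d(x,a)\ge1/C$ for all pairs. Two consecutive tours contain a trip between any two distinct states, so all such trip times are at most $2C$.

   Apply Theorem 1 with the durations (1) and $\Lambda=2C$. Its proof bounds the trip rates of the chain $F$. The reciprocal of the trip rate between two states is their mean commute time. Hence all hitting times of $F$ are $O(n^2C^{2n/(2n-1)})$.

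   Returns of $F$ to $x$ take mean time $1/\mu(x)$, and each free step at $x$ plays $a$ with probability $\bar\pi(a\mid x)$. By Wald's identity, executing $(x,a)$ from $x$ takes at most $1/d(x,a)\le C$ free steps on average.

   By Markov's inequality, a block of $O(n^2C^{2n/(2n-1)})$ free steps misses a given pair with probability at most $1/2$, from any state. By a union bound, $O(\log C)$ blocks suffice on average to execute every pair. Wald's identity converts free steps to time at a factor of at most $e$.

   Finally, each decision of the top level yields a free step with probability at least $1/e$. The first free step therefore arrives within $eH_{n-1}\le2eC$ expected steps. For the version with few goals, use Theorem 2 and $S\le C$.

2. This follows from the second assertion of Theorem 3, since $n^{2n/(2n-1)}\le2n$. ∎

For fixed $n$, the combs of Theorem 3 separate consecutive depths. On them, a hierarchy with $n+1$ levels and polylogarithmically many goals explores polynomially faster than every $n$-level hierarchy satisfying Assumption 2.

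## 6 Discussion

**Choosing the stopping times.** Theorems 1 and 3 identify $\rho(T)$ as the worst-case slowdown of any given durations, up to a factor $O(n^2)$. Durations should therefore be evenly spaced on a logarithmic axis, as in (1). For two levels and time scales up to $\Lambda$, a goal should last about $\Lambda^{2/3}$ steps. With $\lceil\log_2\Lambda\rceil$ levels, the slowdown is $O(\log^2\Lambda)$. The results also support the geometric assumption of [3], since no law satisfying Assumption 2 has a better worst-case exponent.

**Comparison with previous results.** The convergence theorems of [3, 18] assume sufficient visitation. Other works prove benefits of hierarchy under structural assumptions on the environment or the tasks [5, 14, 21]. Jinnai et al. [13] construct options that improve a spectral bound on cover time in undirected graphs. Dabney et al. [6] explore with action repetitions on many time scales. The benefit of persistent motion over diffusion is familiar from lifted Markov chains [4, 8]. We know of no earlier matching bounds for hierarchies of a given depth in general MDPs.

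The closest work is by Guinard and Korman [12]. They obtained the exponent $1+1/(2k-1)$, with geometrically spaced lengths, for symmetric walks on a cycle that use $k$ jump lengths and inspect only their landing points. The exponent and the balancing of scales behind it thus appear in their work. Our upper bounds apply to every finite MDP, every controller and all tasks simultaneously. Our lower bound allows state-dependent policies and counts every visited state.

The proofs use several known ideas. Replacing a policy by a stationary one with the same discounted occupancy is classical [1]. Inequality (3) uses the capacity comparison for nonreversible chains [11]. Step 2 of Theorem 2 adapts the cut-matching game [16], with the entropy potential of [15] and random projections as in [2]. The repeated thinning is in the spirit of [10], and step 4 is a form of Rademacher–Menshov chaining.

**Scope.** The upper bounds construct randomized policies from the law of a controller, and are proved only for geometric stopping times. The lower bounds concern fixed policies, including any limit of a learning process. They do not cover policies that change during the run, that observe the clock, or that stop according to the state.

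## 7 Conclusion

We determined, up to factors polynomial in the depth, how well feudal hierarchies with geometric stopping times can simulate an arbitrary stationary ergodic controller in the worst case. The answer depends on how densely the durations of the levels cover the relevant time scales. Polylogarithmically many goals attain it up to polylogarithmic factors, while each additional level improves the exponent.

It remains open whether these hierarchies can be learned at a comparable cost from intrinsic rewards, and whether episodes of fixed length attain the same upper bounds.
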